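# The Price of Accurate Edge Weights in Information Theoretic Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A dependence tree is commonly learned by estimating a mutual information (MI) for each pair of variables and taking a maximal spanning tree. We show that, for MIs other than Shannon's, accurate weights and a good tree can be incompatible. We consider tree distributions on a fixed alphabet of at least eight letters and $f$-informations with power-law curvature. Among all pairwise estimators with a prescribed worst-case mean squared error (MSE), we find the minimax Kullback-Leibler loss of the tree up to constant factors. For Rényi MI of order $1/2$, every estimator with parametric MSE needs at least order $d^3$ samples to select a good tree on $d$ variables, whereas order $d\log^2d$ suffice with Shannon weights. For fixed $d$ and $N$ samples, an estimator of this MI whose tree is rate optimal with confidence $1-N^{-2}$ has MSE at least of order $(\log N)^{-3/2}$, and this order is attained. A conflict persists for continuous variables whose pairwise densities have square roots of Hölder smoothness above three. These lower bounds concern classes with no uniform positive lower bound on probabilities or densities.

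## 1. Introduction

Pairwise MI is the basic ingredient in learning tree graphical models. The Chow-Liu (CL) algorithm [1] uses it as an edge weight and returns a maximal spanning tree. By the data processing inequality, the true tree is also maximal for Rényi MI and every other $f$-information. This suggests choosing an information measure, estimating it as accurately as possible, and passing the estimates to the CL algorithm.

Jiao et al. [2] take this approach for Shannon MI on large alphabets. Moon, Noshad, Yasaei Sekeh and Hero [3] take it for general MI functionals of continuous variables (see also [4]). Their benchmark is the parametric MSE of multinomial models, and their ensemble estimators are designed to reach it for smooth densities bounded away from zero. Their experiments use Rényi MI of order $1/2$ and Gaussian noise, for which no such bound holds. We ask how far the approach extends without that bound.

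Finite sample guarantees are known for the Shannon plug-in estimator. Daskalakis and Pan [5] proved that it is sample optimal in total variation for binary trees. Bhattacharyya et al. [6] proved that on a fixed alphabet, $\tilde O(d/\varepsilon)$ samples give Kullback-Leibler (KL) loss $\varepsilon$, which is optimal up to logarithms. They observed that errors in competing weights cancel, so that accurate weights are not *necessary*. For continuous variables, Liu et al. [7] analyzed forests built from kernel estimates.

We show that accurate weights can be *harmful*, whichever estimator produces them, and we determine the exact trade-off. Within our class of functionals, only those with the curvature of Shannon MI allow both polynomial accuracy and a rate optimal tree at high confidence. We also determine the logarithmic factors in the minimax expected loss for the problem of [6] on a fixed alphabet. Incompatible statistical goals are known in model selection [8], but we know of no earlier result of this kind for edge weights.

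## 2. Dependence Tree Learning

Let $p$ be the law of $(X^{(1)},\dots,X^{(d)})$. Its approximation on a spanning tree $T$ is
$$p_T(x)=\prod_i p(x_i)\prod_{ij\in T}\frac{p(x_i,x_j)}{p(x_i)p(x_j)} .$$
We observe $N$ i.i.d. samples from a *tree law*, meaning that $p=p_{T^*}$ for some unknown $T^*$. Writing $I_e$ for the Shannon MI of the pair $e$, the loss of $T$ is [1]
$$L(p,T)=D(p\|p_T)=\sum_{e\in T^*}I_e-\sum_{e\in T}I_e. \tag{1}$$
This is the smallest KL divergence from $p$ to any law that factorizes over $T$.

A *score* $W$ is any rule that computes a real number from the observations of two variables, possibly with randomization. The same rule is applied to all pairs, and $\hat T_W$ is a maximal spanning tree of the resulting weights. All our bounds hold however ties are broken.

## 3. Mutual Information Estimation

For a law $P$ of two variables and a convex function $f$, let
$$J_f(P)=\sum_{x,y}P(x)P(y)f(t_{xy}),\qquad t_{xy}=\frac{P(x,y)}{P(x)P(y)},$$
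omitting terms with $P(x)P(y)=0$. The functional $G$ of [3] with generator $g$ corresponds to $f(t)=tg(1/t)$, up to scaling and affine terms. A score is *$\eta$-accurate* if $\mathbb E(W-J_f(P))^2\le\eta^2$ for every $P$.

We assume that 1) each variable has $k\ge8$ possible values, with $k$ fixed; and 2) the curvature $\kappa(t)=tf''(t)$ satisfies, for some $\beta_0,\beta_\infty>0$,
$$\kappa(t)\asymp t^{\beta_0-1}\quad(t\le1),\qquad \kappa(t)\asymp t^{1-\beta_\infty}\quad(t\ge1). \tag{2}$$
Appendix A gives the details. Put
$$a=\min\{\beta_0,1,\beta_\infty\},\qquad b=\max\{\beta_0,1,\beta_\infty\},\qquad \eta_N=N^{-\min\{a,1/2\}}.$$
Shannon MI has $a=b=1$. For the Rényi generator $g(z)=z^\alpha$ with $0<|\alpha|<1$, take $J_f=(1-G)/(\alpha(1-\alpha))$. Then $\kappa(t)=t^{-\alpha}$, $a=1-|\alpha|$ and $b=1+|\alpha|$.

We use three scores. The *plug-in score* is $J_f(\hat P)$, where $\hat P$ is the empirical law. It is $O(\eta_N)$-accurate.

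For the second, define $f_\eta$ by $f_\eta(1)=f_\eta'(1)=0$ and $tf_\eta''(t)=\kappa(\bar t)$, where $\bar t$ is the point of $[\eta^{1/\beta_0},\eta^{-1/\beta_\infty}]$ nearest to $t$. The *clipped score* is $J_{f_\eta}(\hat P)$.

The *rounded score* is
$$\eta\left\lfloor \frac{J_{f_\eta}(\hat P)}{\eta}+\omega\right\rfloor+\frac{\eta\, I(\hat P)}{2\log k}, \tag{3}$$
where $\omega$ is uniform on $[0,1)$ and shared by all pairs. It places the clipped score on a random grid and breaks ties by Shannon MI.

**Theorem 1.** *There is a constant $C_0$ such that the following holds. Let $3\le d\le N$ and $C_0\eta_N\le\eta\le1$. Put $\lambda=(\log d)/N$ and $\bar\eta=\max\{\eta,\lambda^a\}$. Then*
$$\inf_{W\ \eta\text{-accurate}}\ \sup_{p\text{ tree law}}\ \mathbb E\,L(p,\hat T_W)\ \asymp\ d\lambda\log N+d\lambda^2\,\bar\eta^{\,1/b-2/a}.$$
*The first term alone is the order of the minimax risk over all tree estimators.*

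The second term is the price of accuracy. It can be much larger when the tree must be good with high confidence.

**Theorem 2.** *Fix $d\ge3$, let $N$ be large, and let $C_0\eta_N\le\eta\le1$. Put $\lambda=(\log N)/N$ and $\bar\eta=\max\{\eta,\lambda^a\}$. The infimum of the $\varepsilon$ for which some $\eta$-accurate score satisfies $\Pr(L(p,\hat T_W)>\varepsilon)\le N^{-2}$ for all tree laws $p$ is of order*
$$\lambda\log N+\lambda\,\bar\eta^{\,1/b-1/a}.$$
*The first term alone is the optimal order over all tree estimators.*

Thus an MSE that decays like some power of $N$ is compatible with the optimal order in Theorem 2 if and only if $a=b=1$, that is, $f''(t)\asymp1/t$.

One might suspect that KL loss simply favors Shannon weights. The next result measures fit by the Rényi integral $\sum\sqrt{pQ}$ used in [3], and allows any parameters on the selected tree.

**Theorem 3.** *Take the Rényi functional with $\alpha=1/2$ and fix $M\ge1$. There is $c>0$ such that the following holds for all large $N$, all $d\ge3$, and every score with worst-case MSE at most $M/N$. For some tree law $p$, with probability at least $c$, every law $Q$ that factorizes over $\hat T_W$ satisfies*
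$$\sum_x\sqrt{p(x)Q(x)}\le\exp(-c\,dN^{-1/3}).$$

If $N=o(d^3)$, then on this event all such $Q$ are at total variation distance $1-o(1)$ from $p$. By Theorem 1, order $d^3\log d$ samples give small expected KL loss at parametric accuracy. Order $d\log^2d$ suffice with Shannon weights.

We end with continuous variables. Let $\mathcal F_s$ be the densities on $[0,1]^2$ whose square roots have $s$-Hölder norm at most $H$, where $H$ is a sufficiently large constant. Let $\mathcal T_s$ be the tree densities on $[0,1]^d$ with all pairwise marginals in $\mathcal F_s$.

**Theorem 4.** *Take the Rényi functional with $\alpha=1/2$. Fix $d\ge3$ and $s>0$, and put $\epsilon_N=N^{-s/(s+1)}$.*

1. *Some score has MSE $O(\epsilon_N)$ uniformly on $\mathcal F_s$.*
2. *Some score has expected loss $O(\epsilon_N\log N)$ uniformly on $\mathcal T_s$.*
3. *Every score with property 1 has worst-case expected loss $\Omega(N^{-(s+6)/(3s+3)})$ on $\mathcal T_s$.*

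For $s>3$, therefore, every rate optimal estimator of this MI on $\mathcal F_s$ selects trees at a polynomially suboptimal rate.

Our upper bounds build on the reduction to conditional MI in [6]. We combine it with the comparison of $f$-divergences through their generators (see [9]), and with randomly shifted rounding as used in replicable learning [10].

The lower bounds use a hybrid argument. We build a sequence of pair laws whose last member has much larger $J_f$ than its first. A sample from each law can be turned into a sample from the next by a lucky outcome of a noisy channel. An accurate score must rise somewhere along the sequence, and at that step it prefers a noisy copy of a variable to the variable itself.

## 4. Examples

Fix $d$. For $\alpha=1/2$, Theorems 1 and 2 give the following exact orders.

| Allowed MSE | Best expected loss | Best loss at confidence $1-N^{-2}$ |
|---|---|---|
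| $C_0^2/N$ | $N^{-1/3}$ | $N^{-1/3}(\log N)^{1/3}$ |
| $(N\log N)^{-3/5}$ | $N^{-1}\log N$ | $N^{-3/5}(\log N)^{7/5}$ |
| $(\log N)^{-3/2}$ | $N^{-1}\log N$ | $N^{-1}\log^2N$ |

The second row has the smallest MSE order that permits optimal expected loss. The third has the smallest that permits optimal loss with confidence.

Next take $0<|\alpha|\le1/2$ and require parametric MSE. The second term of Theorem 1 is of order $N^{-2+1/a-1/(2b)}$. Optimal expected loss is then possible exactly when
$$|\alpha|\le(\sqrt{17}-3)/4\approx0.281.$$

The Jensen-Shannon information has $f''(t)\propto1/(t(1+t))$, so $(a,b)=(1,2)$. Here parametric MSE costs nothing in expectation, but it raises the loss in Theorem 2 to $N^{-3/4}\log N$.

Finally, suppose accuracy is required only when all ratios $t_{xy}$ lie in a fixed compact subset of $(0,\infty)$. Clipping at a suitable fixed level leaves $J_f$ unchanged on these laws and gives a generator with $a=b=1$. By Appendix B, the clipped score then has both parametric MSE and optimal loss. Our results are therefore consistent with the theorems of [3].

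## 5. Conclusion

We determined how the loss of a CL tree depends on the accuracy required of its weights, for tree laws on fixed alphabets and functionals satisfying (2). For the Rényi functional used in [3], parametric accuracy without a lower bound on the probabilities forces a cubic sample size. No improvement of the pairwise estimator removes this cost. The exact trade-off for continuous classes remains open.

## A. Assumptions

- $(\mathcal A.0)$ Except in Theorem 4, the alphabet has fixed size $k\ge8$.
- $(\mathcal A.1)$ The function $f$ is continuous on $[0,\infty)$, is $C^2$ on $(0,\infty)$, and satisfies (2). We normalize $f(1)=f'(1)=0$.
- $(\mathcal A.2)$ A *column*, written in bold, consists of the $N$ observations of one variable and a private random seed. Private seeds are i.i.d. There is also a public seed $\omega$. All seeds are independent of each other and of the data. A score is a measurable function of two columns, in order of their indices, and of $\omega$. It may depend on $N,d,\eta$ and $f$.

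Constants $c,C$ depend only on $f$, $k$, and the parameters declared fixed in each theorem. For an accuracy level $\eta\le1$ we write
$$u=\eta^{1/a},\qquad v=\eta^{1/b}.$$

We use two published facts.

**(F1)** [11, Theorem I.3]. On an alphabet of size $n$, $\mathbb E e^{tD(\hat P\|P)}\le(1-t/N)^{-(n-1)}$ for $0\le t<N$.

**(F2)** [12]. A class of densities with Hellinger metric entropy $O(\varepsilon^{-2/s})$ has an estimator, with values in the class, such that $\mathbb E\|\sqrt{\hat P}-\sqrt P\|_2^2=O(N^{-s/(s+1)})$ uniformly. The class $\mathcal F_s$ has this entropy bound by [13].

## B. Proof of Upper Bounds

**Lemma 5.** *The plug-in score is $C\eta_N$-accurate. For $\eta\le1$ and all $P$,*
$$|J_f(P)-J_{f_\eta}(P)|\le C\eta,\qquad c\eta/v\le tf_\eta''(t)\le C\eta/u .$$

*Proof.* Let $\delta=\min\{a,1/2\}$ and $F=f-tf'$, so that $F'=-\kappa$. By (2),
$$|f'(t)|\le C\max\{t,1/t\}^{1-\delta},\qquad |f(t)|+|F(t)|\le C(1+t^{2-\delta}).$$
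Extend $J_f$ to arrays with entries in $(0,1]$, using row and column sums as marginals. Then
$$\frac{\partial J_f}{\partial P_{xy}}=f'(t_{xy})+\sum_{y'}P_{\cdot y'}F(t_{xy'})+\sum_{x'}P_{x'\cdot}F(t_{x'y}).$$
We have $t_{xy}\ge P_{xy}/k^2$, $t_{xy'}\le1/P_{xy}$ and $P_{\cdot y'}t_{xy'}\le1$, with symmetric bounds for $t_{x'y}$. So the derivative is at most $CP_{xy}^{\delta-1}$ in absolute value. Changing one entry at a time gives
$$|J_f(P)-J_f(Q)|\le C\sum|P_{xy}^\delta-Q_{xy}^\delta|\le C\sum\big|\sqrt{P_{xy}}-\sqrt{Q_{xy}}\big|^{2\delta}.$$
This extends to zero entries by continuity, since each term of $J_f$ is at most $C(P_{x\cdot}P_{\cdot y}+P_{xy}^\delta)$. The first claim follows from $\mathbb E(\hat P_{xy}^{1/2}-P_{xy}^{1/2})^2\le1/N$ and Jensen's inequality.

Let $t_0=\eta^{1/\beta_0}$ and $t_1=\eta^{-1/\beta_\infty}$. The functions $f$ and $f_\eta$ agree on $[t_0,t_1]$. Below $t_0$ they differ by at most $\int_0^{t_0}(\kappa(z)+\kappa(t_0))\,dz\le C\eta$. Above $t_1$ both second derivatives are at most $C\eta$. Hence $|f-f_\eta|\le C\eta(1+t^2)$. The second claim follows because
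$$\sum P(x)P(y)t_{xy}^2=\sum P(x|y)P(y|x)\le k.$$
Finally, on $[t_0,t_1]$ the function $\kappa$ lies, up to constants, between the smallest and largest of the numbers $\eta^{1-1/\beta}$ with $\beta\in\{\beta_0,1,\beta_\infty\}$. These are $\eta/v$ and $\eta/u$. ∎

The next lemma is a weighted form of basis exchange [14].

**Lemma 6.** *There is a bijection $e'\mapsto e$ from $\hat T_W$ to $T^*$ such that $W_e\le W_{e'}$ and $e$ lies on the $T^*$-path joining the ends of $e'$.*

*Proof.* Identify each edge with its signed incidence vector, so that both trees are bases of one space. Expand each $e'\in\hat T_W$ in the basis $T^*$. The terms are the edges on its path. Delete the terms with $W_e>W_{e'}$.

By maximality, each deleted $e$ is a combination of edges of $\hat T_W$ of weight at least $W_e>W_{e'}$. The new vectors therefore arise from $\hat T_W$ by a unitriangular transformation and still form a basis. A nonzero term in their determinant relative to $T^*$ gives the bijection. ∎

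Let $\Xi$ be $1/N$ plus the maximum of $D(\hat p_S\|p_S)$ over sets $S$ of three variables. By (F1),
$$\Pr(N\Xi>1+z)\le 2^{k^3}d^3e^{-z/2}. \tag{4}$$
Suppose $e=UV$ lies on the $T^*$-path of $e'=XY$, in the order $X,U,V,Y$. We allow $X=U$ and $V=Y$. With hats denoting empirical quantities, put
$$\Delta=I_e-I_{e'}=I(U;V|Y)+I(Y;U|X),\qquad \hat\Delta=\hat I(U;V|Y)+\hat I(Y;U|X).$$

**Lemma 7.** *If $0<A\le th''(t)\le B$ for all $t>0$, then*
$$\hat J_h(e)-\hat J_h(e')\ge A\hat\Delta-2B\Xi. \tag{5}$$
*Moreover,*
$$\Delta\le2\hat\Delta+C\Xi\log N. \tag{6}$$

*Proof.* The functions $h-At\log t$ and $Bt\log t-h$ are convex. Their data processing inequalities give
$$\hat J_h(U;VY)-\hat J_h(U;Y)\ge A\hat I(U;V|Y),\qquad \hat J_h(U;VY)-\hat J_h(U;V)\le B\hat I(U;Y|V).$$
Conditional MI is the least KL divergence to a conditionally independent law. Since $U$ and $Y$ are independent given $V$ under $p$, we have $\hat I(U;Y|V)\le\Xi$. Subtracting,
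$$\hat J_h(U;V)-\hat J_h(U;Y)\ge A\hat I(U;V|Y)-B\Xi .$$
Adding the same inequality for the chain $Y,U,X$ proves (5).

For (6), consider any triple $X,Y,Z$. Mix each of $\hat p(z)$, $\hat p(x|z)$ and $\hat p(y|z)$ with the uniform law at weight $1/N$, choosing undefined conditionals arbitrarily. Let $Q$ be the product of the three mixtures. Then
$$Q\ge(kN)^{-3},\qquad D(\hat p\|Q)\le\hat I(X;Y|Z)+6/N,\qquad I(X;Y|Z)\le D(p\|Q).$$
Let $\phi(t)=t\log t-t+1$ and $\chi(z)=\phi(z^2)^{1/2}$. For $t\ne1$,
$$\chi'(\sqrt t)^2=t\log^2t/\phi(t)\le C\log(2+t). \tag{7}$$
Since $D(p\|Q)^{1/2}$ is the $L^2(Q)$ norm of $\chi(\sqrt{p/Q})$, the triangle inequality gives
$$D(p\|Q)^{1/2}\le D(\hat p\|Q)^{1/2}+C\sqrt{\log N}\,\|\sqrt p-\sqrt{\hat p}\|_2 .$$
Square this and use $\|\sqrt p-\sqrt{\hat p}\|_2^2\le D(\hat p\|p)\le\Xi$. Applying the result to both terms of $\Delta$ proves (6). ∎

**Upper bounds in Theorems 1 and 2.** By (1) and (6),
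$$L\le Cd\,\Xi\log N+2\sum\hat\Delta,$$
where the sum is over the pairs of Lemma 6. By (4), $\mathbb E\Xi^j\le C\lambda^j$ for $j=1,2$ in Theorem 1. In Theorem 2, $\Xi\le C\lambda$ with probability at least $1-N^{-2}$.

For Shannon plug-in weights, (5) gives $\hat\Delta\le2\Xi$. This proves both unconstrained upper bounds.

If $\eta<\lambda^a$, use the plug-in score and apply Lemma 5 at level $\bar\eta$, where $u=\lambda$. Then (5) and $W_e\le W_{e'}$ give $\hat\Delta\le Cv(1+\Xi/u)$. This yields both bounds.

If $\eta\ge\lambda^a$, use the clipped or rounded score at level $c\eta$. For small $c$ and large $C_0$, both are $\eta$-accurate by Lemma 5. The factor $c$ affects only constants, so we suppress it. For the clipped score, (5) gives $\hat\Delta\le C\Xi v/u$, which is the bound in Theorem 2.

For the rounded score, the last term of (3) lies in $[0,\eta/2]$. So $W_e\le W_{e'}$ leaves two cases. If the integer parts are equal, then $\hat I_e\le\hat I_{e'}$ and $\hat\Delta\le2\Xi$.

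Otherwise the integer part for $e'$ is larger. Then (5) gives
$$\hat\Delta\le C\Xi v/u,\qquad 0<\hat J_{f_\eta}(e')-\hat J_{f_\eta}(e)\le C\eta\,\Xi/u.$$
In particular, $\hat J_{f_\eta}(e)/\eta+\omega$ lies within $C\Xi/u$ below an integer. This last event does not involve $e'$, and given the data its probability is at most $C\Xi/u$. Summing over $e\in T^*$,
$$\mathbb E\sum\hat\Delta\le Cd\,\big(\mathbb E\Xi+vu^{-2}\,\mathbb E\Xi^2\big)\le Cd\,(\lambda+\lambda^2v/u^2).$$
This is the bound in Theorem 1. ∎

## C. Proof of Lower Bounds

### C.1 A sequence of pair laws

Assume $a<b$. Write a letter as a class in $\{0,1,2,3\}$ together with a sign. We use pair laws of the form
$$P\big((i,\xi),(j,\sigma)\big)=\mu_{ij}(1+\theta_{ij}\xi\sigma)/4 .$$
Assign the exponents $\beta_0,1,\beta_\infty$ to the cells $(0,1),(2,1),(3,3)$, respectively. Choose one with exponent $a$, called the *noise cell*, and give it mass $Ku$. Choose one with exponent $b$, called the *signal cell*, and give it mass $v$. Split the remaining mass equally between $(0,0)$ and $(1,1)$, with zero sign correlation there. The constant $K\ge1$ is chosen below. We assume $\eta\le\eta_0$, where $\eta_0$ is small enough that $Ku+v\le1/2$.

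If one of the three special cells has mass $z$, its ratio $t=z/(\mu_{i\cdot}\mu_{\cdot j})$ is of order $z$, $1$ or $1/z$, respectively. With correlation $\theta\in[0,1/2]$, it contributes
$$\tfrac12\mu_{i\cdot}\mu_{\cdot j}\,[f(t+t\theta)+f(t-t\theta)]$$
to $J_f$. By Taylor's theorem, this exceeds its value at $\theta=0$ by an amount of order $z\kappa(t)\theta^2\asymp z^\beta\theta^2$, where $\beta$ is the cell's exponent. The constants do not depend on $K$.

Given $1\le\ell\le Nu$, set
$$R=\lceil4KNu/\ell\rceil\le5KNu/\ell,\qquad q=1/(4R).$$
For $0\le r\le R$, let $P_r$ have noise and signal correlations
$$\theta_r=1-(1-q)^r\in[0,\tfrac14],\qquad \rho_r=\tfrac12(1-2q)^r\in[\tfrac14,\tfrac12].$$
Since $\theta_0=0$ and $\theta_R\ge1/5$, we can fix $K$ so that
$$J_f(P_R)-J_f(P_0)\ge c(Ku)^a-Cv^b=(cK^a-C)\eta\ge8\eta. \tag{8}$$

Define the $r$th Markov chain $X,Y,Z$ as follows. Draw $(X,Y)$ from $P_r$, and obtain $Z$ by flipping the sign of $Y$ with probability $q$.

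**Lemma 8.** *For every $\eta$-accurate score there is $r<R$ such that, in the $r$th chain,*
$$\Pr\big(W(\mathbf X,\mathbf Z)>W(\mathbf X,\mathbf Y)\mid\mathbf X,\mathbf Y,\omega\big)\ge e^{-\ell}\pi,$$
*where $\pi=\pi(\mathbf X,\mathbf Y,\omega)\in[0,1]$ and $\mathbb E\pi\ge3/(4R)$.*

*Proof.* Let $E$ be the event that at most $8KNu$ observations fall in the noise cell. Then $\Pr(E)\ge7/8$. Let $\tau$ be the midpoint of $J_f(P_0)$ and $J_f(P_R)$, and put $\Phi_r=\Pr_{P_r}(W>\tau,\ E)$. By (8) and Chebyshev's inequality, $\Phi_0\le1/16$ and $\Phi_R\ge13/16$. Choose $r$ with $\Phi_{r+1}-\Phi_r\ge3/(4R)$.

Define $Z^*$ like $Z$, except that there is no flip when $(X,Y)$ is in the noise cell and the two signs agree. The probability of disagreement in that cell is multiplied by $1-q$, and the signal correlation by $1-2q$. Hence $(X,Z^*)$ has law exactly $P_{r+1}$. Put
$$\pi=1_E\Pr\big(W(\mathbf X,\mathbf Z^*)>W(\mathbf X,\mathbf Y)\mid\mathbf X,\mathbf Y,\omega\big).$$
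The event $E$ depends only on the classes, which $Y$ and $Z^*$ share. Therefore
$$\mathbb E\pi\ge\Pr\big(W(\mathbf X,\mathbf Z^*)>\tau\ge W(\mathbf X,\mathbf Y),\ E\big)\ge\Phi_{r+1}-\Phi_r.$$
Given $\mathbf X,\mathbf Y,\omega$, the law of $\mathbf Z^*$ is that of $\mathbf Z$ conditioned on no forbidden flip occurring. On $E$, this condition has probability at least $(1-q)^{8KNu}\ge e^{-16qKNu}\ge e^{-\ell}$. ∎

### C.2 The second terms of Theorems 1 and 2

Fix this $r$ and an integer $1\le m\le1/v$. A *star* consists of $Y$, together with $m$ copies $X_i$ of $X$ and $m$ copies $Z_j$ of $Z$, all conditionally independent given $Y$. The $X_i$ receive the lowest indices. Our laws consist of independent stars, with any remaining variables constant. They are tree laws.

Uniform signs with correlation $\theta$ have MI $\psi(\theta)=\sum_{j\ge1}\theta^{2j}/(2j(2j-1))$. So $\psi(\theta)-\psi(\theta')\ge(\theta^2-\theta'^2)/2$ for $\theta\ge\theta'\ge0$. With $Z'$ a further copy of $Z$, this gives
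$$I(X;Y)-I(X;Z')\ge cvq,\qquad I(Z;Y)-I(Z;Z')\ge cq. \tag{9}$$
Since $\theta_r,\rho_r\le1-2q$, the channel from $Y$ to $X$ is the channel from $Y$ to $Z$ followed by another channel. Thus $I(V;V')\le I(V;Z')$ for any two distinct leaves $V,V'$.

Only edges within stars have positive MI. Root the forest that $\hat T_W$ induces on each star, taking $Y$ as the root of its component. By (1), the loss is the sum over leaves $V$ of
$$I(V;Y)-I(V;\text{parent of }V)\ge0,$$
where the last MI is zero if $V$ has no parent. By (9), a missing edge $X_iY$ costs at least $cvq$, and a missing edge $YZ_j$ costs at least $cq\ge cvqm$.

Call $X_i$ *beaten* if $W(\mathbf X_i,\mathbf Z_j)>W(\mathbf X_i,\mathbf Y)$ for some $j$. A maximal tree then cannot contain both $X_iY$ and $YZ_j$. So in each star, either some $YZ_j$ is missing or $X_iY$ is missing for every beaten $X_i$. Consequently
$$L\ge cvq\cdot\#\{\text{beaten variables}\}. \tag{10}$$

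Now apply the construction at level $\bar\eta$, so that $u\ge\lambda$. An $\eta$-accurate score is also $\bar\eta$-accurate.

*Theorem 1.* By C.3 below, we may assume that the second term exceeds the first. We may also assume that $N$ is large, because the second term is at most $d$. Then $a<b$ and $\bar\eta^{2/a-1/b}\le\lambda\le N^{-1/2}$. Hence $\bar\eta\le\eta_0$ and $1/v\ge N^c\ge d^c$. Take
$$m=\min\{\lfloor(d-1)/2\rfloor,\lfloor1/v\rfloor\},\qquad\ell=\log(2m+1),$$
and use $\lfloor d/(2m+1)\rfloor$ stars. Then $c\log d\le\ell\le\log d\le Nu$ and $me^{-\ell}\ge1/3$.

The $\mathbf Z_j$ are i.i.d. given $\mathbf X_i,\mathbf Y,\omega$. By Lemma 8, each $X_i$ is beaten with probability at least $\mathbb E(1-e^{-\pi/3})\ge c/R$. So (10) gives
$$\mathbb EL\ge cdv/R^2\ge cd\lambda^2v/u^2 .$$

*Theorem 2.* If $a=b$ or $\bar\eta>\eta_0$, the second term is $O(\lambda)$ and C.3 suffices. Otherwise take one star with $m=1$ and $\ell=\frac12\log N$. For large $N$ we have $R\le N$, so $X_1$ is beaten with probability at least $\frac34N^{-3/2}>N^{-2}$. On that event, $L\ge cv/R\ge c\lambda v/u$. ∎

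### C.3 The first terms of Theorems 1 and 2

This argument applies to every tree estimator. It extends the rare symbol example for MI testing in [6].

Choose a hub $Y$ uniformly among the $d$ variables, and let it be Bernoulli with mean $z=\lambda/2$. Let each other variable be $Y$ times an independent fair bit. By (1), each edge $ZZ'$ that avoids the hub costs
$$I(Z;Y|Z')\ge\Pr(Z=1,Z'=0)\log\frac1{\Pr(Y=1|Z'=0)}\ge\frac z4\log\frac1z\ge c\lambda\log N .$$
Let $S$ be the set of variables whose data vector equals the coordinatewise maximum of all $d$ data vectors. By symmetry, the posterior law of the hub is uniform on $S$.

In Theorem 1, the hub has at most $\log d$ ones with probability at least $1/2$. Each leaf then duplicates it independently with probability at least $1/d$. So $\Pr(|S|\ge2)\ge1/4$. In any tree, the degrees of the vertices in $S$ sum to at most $(d-1)+(|S|-1)$. When $|S|\ge2$, the posterior mean degree of the hub is therefore at most $d/2$. On average at least $d/2-1\ge d/6$ edges avoid it, which gives $\mathbb EL\ge cd\lambda\log N$.

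In Theorem 2, all data are zero with probability $(1-z)^N\ge1/N$. Given this, some edge avoids the hub with probability at least $2/3$. So $L\ge c\lambda\log N$ with probability greater than $N^{-2}$ for some choice of hub. ∎

### C.4 Proof of Theorem 3

Take $\eta=\sqrt{M/N}$ and $\ell=m=1$, and use $\lfloor d/3\rfloor$ stars. Then $u=M/N$, $v=(M/N)^{1/3}$ and $R\le5KM$. Each star has a beaten variable with probability at least $c$. Their number $n$ is at most $d$ and has mean at least $cd$. After decreasing $c$, we have $\Pr(n\ge cd)\ge c$.

In each of these $n$ stars, choose a pair $XY$ or $YZ$ that is not an edge of $\hat T_W$. Any $j$ chosen pairs span fewer than $2j$ tree edges, so the adjacency graph of the pairs is 4-colorable. Retain at least $n/4$ pairs with no tree edges between them.

Let $w$ list all other variables, and let $w_j$ be the third variable in the star of retained pair $j$. Under any $Q$ that factorizes over $\hat T_W$, all retained variables are independent given $w$. Under $p$, the pairs are independent given $w$, with laws $p(\cdot,\cdot|w_j)$. Write $\sigma_1\ge\sigma_2$ for the two largest singular values of a matrix, and take square roots entrywise. Then
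$$\sum\sqrt{pQ}\le\sum_w\sqrt{p(w)Q(w)}\prod_j\sigma_1\Big(\sqrt{p(\cdot,\cdot|w_j)}\Big)\le\prod_j\Big[\sum_{w_j}\sigma_1^2\Big(\sqrt{p(\cdot,\cdot,w_j)}\Big)\Big]^{1/2}.$$
The last step uses Cauchy-Schwarz and the independence of the $w_j$ under $p$.

Each bracket is at most $1-\max_{w_j}\sigma_2^2(\sqrt{p(\cdot,\cdot,w_j)})$. Also $\sigma_2^2\ge(\det\Gamma)^2/\|\Gamma\|_F^2$ for every nonzero $2\times2$ submatrix $\Gamma$. We choose $\Gamma$ as follows.

- For a pair $XY$, fix the sign of $Z$ to be positive and use the signal cell. The ratio is $v\rho_r^2q(1-q)/2$.
- For a pair $YZ$, fix $X=(0,+)$ and use class $0$. The ratio is $\mu_{00}(1-2q)^2/8$.

Both ratios are at least $cv$. Hence $\sum\sqrt{pQ}\le e^{-cnv}$, which proves the theorem. ∎

## D. Proof of Continuous Results

We prove the three parts of Theorem 4, leaving part 2 until last.

**Part 1.** The integral $\int\sqrt{P(x,y)P(x)P(y)}$ is 3-Lipschitz in the distance $\|\sqrt P-\sqrt Q\|_2$. Plug in the estimator of (F2).

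**Part 3.** Fix $\varphi\in C_c^\infty(0,1/8)$ with $\varphi\ge0$ and $\int\varphi^2=1$. Replace each observed letter $x\in\{0,\dots,7\}$ by $x/8$ plus independent noise of density $\varphi^2$. This preserves $J_f$, the tree property and $L$. For large $H$, it maps every pair law into $\mathcal F_s$.

Regard the noise as the private seed. A score with property 1 then becomes an $\eta$-accurate discrete score with $\eta=C\sqrt{\epsilon_N}$. Theorem 1 gives expected loss at least $cN^{-2}\epsilon_N^{-5/3}=cN^{-(s+6)/(3s+3)}$.

**Part 2.** We use held-out scores as in [7] and a truncation as in [15]. Suppose a random variable $\Lambda$ satisfies $\mathbb Ee^{-\Lambda}\le1$ and $\mathbb Ee^{\Lambda/3}\le CN$. Put $\mathcal D=\mathbb E(e^{-\Lambda/2}-1)^2$. Then
$$\mathcal D\le\mathbb E\Lambda,\qquad \mathbb E\Lambda^2\le C\mathcal D\log^2N+C/N. \tag{11}$$
The first bound follows from $(e^{-\Lambda/2}-1)^2\le e^{-\Lambda}-1+\Lambda$. For the second, use $\Lambda^2\le C(e^{-\Lambda/2}-1)^2\log^2N$ when $\Lambda\le12\log N$, and $\Lambda^2\le CN^{-2}e^{\Lambda/3}$ otherwise.

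Compute the estimator $\hat P$ of (F2) on the first half of the sample, and set $\tilde P=(1-1/N)\hat P+1/N$. A bar denotes an average over the second half. Let $W_e$ be this average of $\log[\tilde P(x,y)/(\tilde P(x)\tilde P(y))]$. Let $\iota_e$ be the same logarithm for the true density, and put $\zeta_e=|W_e-\bar\iota_e|$.

Let $r$ be the pair density or one of its marginals, let $\tilde r$ be its estimate, and put $\mathsf h=\|\sqrt r-\sqrt{\tilde r}\|_2$. Then $\mathbb E\mathsf h^2\le C\epsilon_N$ and $r/\tilde r\le H^2N$. Condition on the first half and take $\Lambda=\log(r/\tilde r)$. Then $\mathcal D\le\mathsf h^2$, and (7) gives $0\le\mathbb E\Lambda\le C\mathsf h^2\log N$. With (11), this yields $\mathbb E|\bar\Lambda|\le C(\mathsf h^2+1/N)\log N$. Therefore
$$\mathbb E\zeta_e\le C\epsilon_N\log N.$$

Now let $e=UV$ lie on the $T^*$-path of $e'=XY$, and take $\Lambda=\iota_e-\iota_{e'}$, which has mean $\Delta$. The Markov factorization gives $\mathbb Ee^{-\Lambda}\le1$. Also
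$$e^\Lambda\le \frac{H^6}{p(U)\,p(V)\,p(X,Y)}.$$
Each reciprocal density has mean at most one, so Hölder's inequality gives $\mathbb Ee^{\Lambda/3}\le H^2$. If $\Delta\ge1/N$, then (11) gives $\mathbb V[\bar\Lambda]\le C\Delta N^{-1}\log^2N$.

When $W_e\le W_{e'}$, we have $\bar\Lambda\le\zeta_e+\zeta_{e'}$, and hence
$$\frac\Delta2\le\zeta_e+\zeta_{e'}+\Big(\frac\Delta2-\bar\Lambda\Big)\le\zeta_e+\zeta_{e'}+\frac{(\bar\Lambda-\Delta)^2}{2\Delta}.$$
Thus $\Delta\Pr(W_e\le W_{e'})\le C\epsilon_N\log N$. The same bound is trivial when $\Delta<1/N$. There are boundedly many pairs $(e,e')$, so (1) and Lemma 6 complete the proof. ∎
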